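\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[fleqn,leqno]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand*\C{\mathbb{C}}
\newcommand*\eps{\varepsilon}
\newcommand*\ew{\varepsilon_{\mathrm w}}
\newcommand*\Null{\mathcal N}

\title{Computing generalized singular values\\ with small entrywise backward errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Several classes of matrices are known whose entries determine all singular
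  values to high relative accuracy, and accurate algorithms have been
  developed for them class by class. This article gives one randomized
  algorithm that attains the accuracy determined by the entries for every
  matrix. It also applies to the quotient and restricted singular values, and
  to products and quotients of any length. With probability at least
  $1-\varphi$, the computed values are within relative error $\eps$ of the
  exact values for data in which each entry has a relative perturbation of at
  most $\eps$. For total dimension $N$ and any fixed $\eta\in(0,1]$, the
  algorithm uses $O(N^4+N^2\log(1/(\eps\varphi)))$ floating-point operations
  with $(2+\eta)\log_2(1/\eps)+O(\log(N/\varphi))$ significant bits. We assume
  that no overflow or underflow occurs, but nothing about ranks, condition
  numbers, scalings, signs, or zero patterns. The algorithm works on a cross
  product--free system in which each entry of the data appears once.
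\end{abstract}

\noindent\textbf{Key words.} componentwise backward error, high relative
accuracy, singular value decomposition, quotient singular value decomposition,
restricted singular value decomposition, iterative refinement, randomized
algorithm.

\smallskip
\noindent\textbf{AMS subject classification.} 65F15; 65G50; 15A18; 68W20.


\section{Introduction}\label{sec:int}

Let $A\in\C^{p\times q}$, $B\in\C^{p\times m}$, and $C\in\C^{n\times q}$. When
$B$ and $C$ are nonsingular, the restricted singular values of the triplet
$(A,B,C)$ are the ordinary singular values of $B^{-1}AC^{-1}$, and Zha
\cite{Zha91} and De~Moor and Golub \cite{MG91} define them for all triplets.
The choice $B=I$ gives the quotient singular values of $(A,C)$. The usual
eigenvalue formulations of these problems contain the cross products $BB^*$ and
$C^*C$, which can cost accuracy; see Huang and Jia \cite{HJ19}. Zwaan
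\cite{Zwaan19} removes them with the pencil
\begin{equation}\label{eq:pencil}
  \begin{bmatrix}
    0 & A & 0 & 0 \\ A^* & 0 & 0 & 0 \\ 0 & 0 & I & 0 \\ 0 & 0 & 0 & I
  \end{bmatrix}
  -\lambda
  \begin{bmatrix}
    0 & 0 & B & 0 \\ 0 & 0 & 0 & C^* \\ B^* & 0 & 0 & 0 \\ 0 & C & 0 & 0
  \end{bmatrix},
\end{equation}
whose finite nonzero eigenvalues are $\pm\sqrt{\pm\sigma_j}$ for the finite
nonzero restricted singular values $\sigma_j$.

This pencil holds the entries of the data unchanged, so that forming it loses
nothing. A general eigensolver does perturb it, however, and the zero and tiny
entries are perturbed by as much as the large ones. To keep the accuracy that
is present in the entries, we need backward errors that satisfy
\begin{equation}\label{eq:entrywise}
  |\widetilde A-A|\le\eps|A|,\qquad
  |\widetilde B-B|\le\eps|B|,\qquad
  |\widetilde C-C|\le\eps|C|,
\end{equation}
where absolute values and inequalities are taken entry by entry. Rounding the
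input already causes errors of this form. They preserve zero patterns and
signs, and they are small after every diagonal scaling of the rows and columns.

Accuracy at this level has been obtained for special classes. Examples for the
ordinary singular value problem are bidiagonal matrices by Demmel and Kahan
\cite{DK90}, acyclic matrices by Demmel and Gragg \cite{DG93}, and matrices
that are well conditioned after a one-sided scaling by Demmel and Veseli\'c
\cite{DV92}. Demmel, Gu, Eisenstat, Slapni\v{c}ar, Veseli\'c, and Drma\v{c}
\cite{DGESVD99} reduce the problem to finding an accurate rank-revealing
decomposition. They supply one for a list of further classes, in the case of
total signed compound matrices at a cost that is quartic in the dimension. See
\cite{DDHK08,Drmac20} for surveys and \cite{INP26} for recent work along these
lines. For triplets, Drma\v{c} \cite{Drmac00} gives algorithms whose accuracy
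is independent of certain diagonal scalings, and Zwaan \cite{Zwaan20} gives a
Kogbetliantz method with a stable $2\times2$ kernel. Golub, S\o{}lna, and
Van~Dooren \cite{GSV00} treat longer products and quotients. None of these
methods comes with the guarantee \eqref{eq:entrywise} for general input, even
for a single matrix. A normwise stable method in higher precision needs a
number of extra digits that depends on the condition numbers of the data, and
Section~\ref{sec:ex} gives $3\times3$ matrices for which no fixed precision
suffices for elimination with complete pivoting.

In this article we show that a precision independent of the data suffices for
all matrices, pairs, and triplets. The arithmetic is the standard
floating-point model with unit roundoff $\ew$, without overflow or underflow.

\begin{theorem}\label{thm:intro}
  Fix $\eta\in(0,1]$. There are a constant $c$ and a randomized algorithm with
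  the following property. Let $(A,B,C)$ be any triplet, let $N=p+q+m+n$ and
  $0<\eps,\varphi\le1/2$, and suppose that
  $\ew\le\eps^{2+\eta}(\varphi/N)^c$. The algorithm performs
  $O(N^4+N^2\log(1/(\eps\varphi)))$ operations. With probability at least
  $1-\varphi$ there is a single triplet
  $(\widetilde A,\widetilde B,\widetilde C)$ satisfying \eqref{eq:entrywise}
  for which the algorithm returns the exact block sizes of the restricted
  singular value decomposition, and all finite nonzero restricted singular
  values with relative errors at most $\eps$.
\end{theorem}

To our knowledge, this is the first algorithm with such a guarantee whose
precision and operation count do not depend on the data, even for the ordinary
singular value problem. It computes a singular value accurately whenever the
entries determine that value accurately, and it does not need to recognize the
reason. The price is randomization, quartic cost, and a little more than twice
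as many digits as we ask for in the result.

The proof uses three known ideas. A small random perturbation can make a
problem tractable, as in Sankar, Spielman, and Teng \cite{SST06} and Banks,
Garza-Vargas, Kulkarni, and Srivastava \cite{BGKS23}; the entrywise estimate
that we need is of the kind proved by Cheung and Cucker \cite{CC15}. Random
multipliers can replace pivoting and reveal the rank; see Parker
\cite{Parker95} and Demmel, Dumitriu, and Holtz \cite{DDH07}. Finally, a linear
system is best scaled by its own solution, as Skeel \cite{Skeel79} showed. The
obstacle is that this solution is unknown, and that the scaling needed for the
large singular values may be useless for the small ones. We overcome it with
two new steps. The first is a form of iterative refinement that finds all
entries of a solution in $O(N)$ rounds, however widely their magnitudes differ.
The second carries a good scaling across the replacement of a row, so that the
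errors do not compound over many replacements.

Section~\ref{sec:rel} puts all the singular value problems in one cross
product--free form and states the general theorem. Section~\ref{sec:rand}
describes the effect of a random perturbation, and Section~\ref{sec:lin}
contains the two steps just mentioned. We combine them in Section~\ref{sec:rrd}
to prove the general theorem. Sections~\ref{sec:rsvd} and~\ref{sec:tree} apply
it to the restricted singular value decomposition and to chains of any length.
An example follows in Section~\ref{sec:ex}, and we discuss the limitations of
the result in Section~\ref{sec:con}.

We write $M^T$, $M^*$, and $M^\dagger$ for the transpose, Hermitian transpose,
and pseudoinverse of $M$, and $\Null(M)$ for its null space. An unmarked norm
is the $2$-norm, and $e_l$ is the $l$th canonical basis vector. The real
operations $+$, $-$, $\times$, $/$, and $\sqrt{\ }$ have relative errors at
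most $\ew$, comparisons are exact, and complex operations are built from real
ones. Random numbers are uniform on $[-1,1]$ and are rounded once when they are
drawn. Constants in $O(\cdot)$ may depend on $\eta$ only. We call a quantity
\emph{modest} if it is at most $(N/\varphi)^{c_0}$ for an absolute constant
$c_0$; in particular, modest quantities do not grow with $1/\eps$.


\section{Linear relations}\label{sec:rel}

The first and last block rows of \eqref{eq:pencil}, taken at $\lambda=1$, are
the equations $Ay=Bu$ and $v=Cy$. They relate $u$ to $v$, and they contain each
entry of the data once. The following definitions keep these two properties.

\begin{definition}\label{def:system}
  A \emph{system} is a complex matrix $W=[W_0\;\,W_1\;\,W_2]$ with block
  columns of widths $q\ge0$, $m$, and $n$, in which at most one nonzero entry
  of each row is marked as \emph{fixed}. The other nonzero entries are the
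  \emph{data}. An \emph{$\eps$-perturbation} of $W$ is a system $\widetilde W$
  with the same fixed entries and with $|\widetilde W-W|\le\eps|W|$.
\end{definition}

In the applications the fixed entries belong to identity blocks.

\begin{definition}[cf.\ Arens \cite{Arens61}]\label{def:relation}
  The \emph{relation} of a system $W$ is
  \[
    \mathcal R=\{(u,v)\in\C^m\times\C^n:
      W_0y+W_1u+W_2v=0\text{ for some }y\in\C^q\}.
  \]
  Its \emph{domain} $\mathcal U$ is the set of all $u$ that occur in
  $\mathcal R$, and its \emph{multivalued part} is
  $\mathcal M=\{v:(0,v)\in\mathcal R\}$. Its \emph{operator part} is the
  $n\times m$ matrix $T(W)$ that vanishes on $\mathcal U^\perp$ and maps each
  $u\in\mathcal U$ to the unique $v\perp\mathcal M$ with $(u,v)\in\mathcal R$.
\end{definition}

For instance, the system $Au-v=0$ has the operator part $A$. We can now state
the general result.

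\begin{theorem}\label{thm:main}
  Fix $\eta\in(0,1]$. There are a constant $c$ and a randomized algorithm with
  the following property. Let $W$ be a system with at most $N\ge2$ rows and at
  most $N$ columns, let $0<\eps,\varphi\le1/2$, and suppose that
  \begin{equation}\label{eq:precision}
    \ew\le\eps^{2+\eta}(\varphi/N)^c.
  \end{equation}
  The algorithm draws an $\eps$-perturbation $\widetilde W$ by multiplying each
  data entry by an independent factor $1+\eps\xi$, with $\xi$ uniform on
  $[-1,1]$. It performs $O(N^4+N^2\log(1/(\eps\varphi)))$ operations, and with
  probability at least $1-\varphi$ it returns $r=\rank T(\widetilde W)$ and the
  following.
  \begin{enumerate}
    \item A positive diagonal $r\times r$ matrix $D$, and matrices
      $\widehat X\in\C^{n\times r}$ and $\widehat Y\in\C^{r\times m}$ of rank
      $r$ with modest condition numbers, such that
      \[
        \widehat XD\widehat Y=(I+E)\,T(\widetilde W)\,(I+F),\qquad
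        \|E\|,\|F\|\le\eps.
      \]
    \item Numbers $\widehat\sigma_1,\dots,\widehat\sigma_r$ with
      $|\widehat\sigma_j-\widetilde\sigma_j|\le\eps\widetilde\sigma_j$, where
      $\widetilde\sigma_1\ge\dots\ge\widetilde\sigma_r$ are the nonzero
      singular values of $T(\widetilde W)$.
  \end{enumerate}
  If $W$ is real, then so is the whole computation.
\end{theorem}

The first item is a rank-revealing decomposition in the sense of
\cite{DGESVD99}, and the algorithms of that paper compute singular vectors from
it. The second item gives the following forward error bound, in which we set
$\widehat\sigma_j=0$ for $j>r$.

\begin{corollary}\label{cor:forward}
  Let $\sigma_j$ be the $j$th singular value of $T(W)$, and suppose that no
  $\eps$-perturbation of $W$ changes it by more than $\chi\sigma_j$. If the
  algorithm of Theorem~\ref{thm:main} succeeds, then
  $|\widehat\sigma_j-\sigma_j|\le(\chi+\eps+\chi\eps)\sigma_j$.
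\end{corollary}


\section{Random perturbations}\label{sec:rand}

Call a random matrix \emph{admissible} if each entry is zero, a nonzero
constant, of the form $w(1+\eps\xi)$ with a constant $w\ne0$, or of the form
$\xi$. We require that each row contains at most one nonzero constant, and that
the variables $\xi$ of different entries are independent and uniform on
$[-1,1]$. The matrix $\widetilde W$ in Theorem~\ref{thm:main} is admissible,
and so are submatrices of admissible matrices. A \emph{matching} is a set of
nonzero positions in distinct rows and columns. The first lemma is classical;
see Edmonds \cite{Edmonds67}.

\begin{lemma}\label{lem:rank}
  A square admissible matrix is almost surely nonsingular if it has a perfect
  matching, and is singular otherwise. Hence, the rank of an admissible matrix
  is almost surely the size of a maximum matching.
\end{lemma}
\begin{proof}
  Regard the random entries as indeterminates. A perfect matching is determined
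  by the random entries that it uses, because each remaining row has at most
  one nonzero constant. Different matchings therefore contribute different
  monomials to the determinant, and a nonzero polynomial is almost surely
  nonzero.
\end{proof}

The second lemma says that every entry of the inverse is insensitive to small
relative changes of the entries, whatever the condition number of the matrix.
It is a variant of the estimates in \cite{CC15}. Let
\begin{equation}\label{eq:tauK}
  \tau=4N^5/\varphi
  \quad\text{and}\quad
  K=10N^2\tau/\eps.
\end{equation}

\begin{lemma}\label{lem:smooth}
  Consider at most $2N$ square admissible matrices of order at most $N$, each
  with a perfect matching. They need not be independent. With probability at
  least $1-\varphi$, each of these matrices $M$ is nonsingular and satisfies
  \begin{align}
    |M^{-1}|\,|M|\,|M^{-1}|&\le K\,|M^{-1}|,\label{eq:idem}\\
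    |(M^{-1})_{li}|&\le\tau
    \quad\text{whenever $M_{il}$ is of the form $\xi$.}\label{eq:sketch}
  \end{align}
\end{lemma}
\begin{proof}
  Let $f$ be the determinant or a cofactor of $M$, and let $\xi$ be one of the
  variables in $M$. Given the other variables, $f=a+b\xi$ with $a,b\in\C$. The
  inequality $|b|>\tau|a+b\xi|$ confines $\xi$ to an interval of length at most
  $2/\tau$, and so has probability at most $1/\tau$. There are at most
  $2N(N^2+1)N^2\le4N^5$ choices of $M$, $f$, and $\xi$. With probability at
  least $1-\varphi$, we thus have
  \begin{equation}\label{eq:logder}
    |\partial f/\partial\xi|\le\tau|f|
  \end{equation}
  for all of them, and all $M$ are nonsingular by Lemma~\ref{lem:rank}. Taking
  $f=\det M$ gives \eqref{eq:sketch}.

  For a random entry $M_{il}$ of either form, \eqref{eq:logder} implies
  $|M_{il}\,\partial f/\partial M_{il}|\le(2\tau/\eps)|f|$. The sum of
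  $M_{il}\,\partial f/\partial M_{il}$ over a row is $f$ or zero. The term of a
  constant entry is therefore at most $(1+2N\tau/\eps)|f|$ in absolute value,
  and
  \[
    \sum_{i,l}|M_{il}\,\partial f/\partial M_{il}|
    \le N(1+4N\tau/\eps)|f|\le\tfrac12K|f|.
  \]
  An entry $g=(M^{-1})_{ab}$ is a cofactor divided by the determinant, so the
  corresponding sum for $g$ is at most $K|g|$. Since
  $\partial g/\partial M_{il}=-(M^{-1})_{ai}(M^{-1})_{lb}$, that sum is the
  $(a,b)$ entry of $|M^{-1}|\,|M|\,|M^{-1}|$.
\end{proof}

This is the step that requires a formulation without products. The entries of
$C^*C$ depend on each other, and the argument does not apply to them.


\section{Linear systems}\label{sec:lin}

This section is deterministic. Its goal is to compute columns of $M^{-1}$ with
a small relative error in every entry, assuming \eqref{eq:idem}. We first do so
for a matrix that is already well scaled, and then show how to find the
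scaling. All matrices and right-hand sides may be stored with entrywise
relative errors of $O(\ew)$, which covers the rounding of the random entries
and of the scalings.

Let $S$ be nonsingular of order at most $N$, let $x=S^{-1}b$, and suppose that
we know a number $\Lambda\ge1$ such that
\begin{equation}\label{eq:scaled}
  \|S\|_\infty\le2,\qquad
  \|S^{-1}\|_\infty\le\Lambda,\qquad
  |S^{-1}|\,|S|\,|x|\le\Lambda|x|.
\end{equation}
Let $\gamma=C_0N^4\ew$ for a sufficiently large absolute constant $C_0$.
Householder QR factorization solves linear systems with a small normwise
backward error \cite[Thm.~19.5]{Higham02}. If $\gamma\Lambda\le1$, it follows
that the computed solution $\widehat c$ of $Sc=r$ satisfies
\begin{equation}\label{eq:qr}
  \|\widehat c-S^{-1}r\|_\infty\le\gamma\Lambda^2\|r\|_\infty.
\end{equation}
This gives only the large entries of $x$. The guarantees for ordinary iterative
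refinement deteriorate when the entries of $|S|\,|x|$ differ widely; see Skeel
\cite{Skeel80} and Arioli, Demmel, and Duff \cite{ADD89}. We add two
truncations. One discards residuals that we can charge to the backward error,
and the other discards solution entries that we cannot yet distinguish from
noise.

\begin{algorithm}\label{alg:refine}
  Compute a QR factorization of $S$, and set $z_1=0$ and $w_0=0$. For
  $t=1,2,\dots$, do the following.
  \begin{enumerate}
    \item Compute $\widehat r_t=b-Sz_t$ and the entrywise maximum
      $w_t=\max(w_{t-1},\,|b|+|S|\,|z_t|)$.
    \item Obtain $r_t$ from $\widehat r_t$ by zeroing the entries with
      $|\widehat r_{t,i}|\le\theta_tw_{t,i}$, where $\theta_t=6\gamma t$. If
      $r_t=0$, return $z_t$.
    \item Solve $Sc_t=r_t$. Obtain $z_{t+1}$ from $z_t+c_t$ by zeroing the
      entries of absolute value at most $4\nu_t$, where
      $\nu_t=\gamma\Lambda^2\|r_t\|_\infty$.
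  \end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:refine}
  Assume \eqref{eq:scaled}. Let $J\ge1$ be an integer, put $L=N(J+1)+1$ and
  $\varrho=160L\gamma\Lambda^2$, and suppose that
  \begin{equation}\label{eq:contract}
    42\Lambda^2\varrho^J\le1.
  \end{equation}
  Then Algorithm~\ref{alg:refine} returns within $L$ rounds, at a cost of
  $O(JN^3)$ operations, and its result $\widehat x$ satisfies
  \begin{equation}\label{eq:delta}
    |\widehat x-x|\le\delta|x|,\qquad\delta=48L\gamma\Lambda.
  \end{equation}
\end{lemma}
\begin{proof}
  The symbols denote the computed vectors, and $\nu_t$ is the exact value of
  $\gamma\Lambda^2\|r_t\|_\infty$. By \eqref{eq:contract} we have $\varrho<1$,
  so that $\delta<0.3$ and $\theta_t<1$ for $t\le L$. The standard bounds for
  sums and inner products give
  \[
    |\widehat r_t-(b-Sz_t)|\le\gamma w_t,\qquad
    \tfrac12(|b|+|S|\,|z_t|)\le w_t\le2\max_{s\le t}(|b|+|S|\,|z_s|).
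  \]
  We allow for rounding in the two tests as follows. In step~2, a zeroed entry
  is at most $(\theta_t+\gamma)w_{t,i}$ in absolute value, and a retained entry
  exceeds $(\theta_t-\gamma)w_{t,i}$. In step~3, a zeroed entry is at most
  $5\nu_t$ and a retained entry is at least $3\nu_t$. Define
  \begin{equation}\label{eq:ft}
    f_t=b-Sz_t-r_t
    \quad\text{and}\quad
    x_t=z_t+S^{-1}r_t=x-S^{-1}f_t,
  \end{equation}
  and note that $|f_t|\le(\theta_t+2\gamma)w_t$.

  \emph{The iterates are bounded by the solution.} We show by induction that
  $|z_t|\le2|x|$ for $t\le L$. If this holds up to round $t$, then
  $w_t\le6|S|\,|x|$, because $|b|\le|S|\,|x|$. The last inequality in
  \eqref{eq:scaled} gives
  \begin{equation}\label{eq:xt}
    |x_t-x|\le8L\gamma\,|S^{-1}|\,w_t\le\delta|x|.
  \end{equation}
  By \eqref{eq:qr}, the vector $z_t+c_t$ differs from $x_t$ by at most $\nu_t$
  in each entry. An entry retained in step~3 therefore satisfies
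  \[
    (1-2\ew)|z_{t+1,i}|\le|x_{t,i}|+\nu_t\le1.3\,|x_i|+\tfrac13|z_{t+1,i}|,
  \]
  and hence $|z_{t+1,i}|\le2|x_i|$. This completes the induction. At an entry
  zeroed in step~3 we have $|x_{t,i}|\le7\nu_t$. Both cases together give
  \begin{equation}\label{eq:next}
    z_{t+1}=x_t+a+e,\qquad|a|\le2\ew|z_{t+1}|,\qquad\|e\|_\infty\le7\nu_t.
  \end{equation}

  \emph{The retained residuals contract.} By \eqref{eq:ft} and \eqref{eq:next},
  we have $b-Sz_{t+1}=f_t-Sa-Se$. Since $w_t\le w_{t+1}$ and
  $|Sa|\le\gamma w_{t+1}$,
  \begin{equation}\label{eq:resnext}
    |\widehat r_{t+1,i}|\le(\theta_t+4\gamma)w_{t+1,i}+14\nu_t.
  \end{equation}
  If $r_{t+1,i}\ne0$, then the left-hand side exceeds
  $(\theta_t+5\gamma)w_{t+1,i}$, so that $\gamma w_{t+1,i}<14\nu_t$. That is,
  \begin{equation}\label{eq:active}
    r_{t+1,i}\ne0\quad\text{implies}\quad
    w_{t+1,i}<14\Lambda^2\|r_t\|_\infty.
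  \end{equation}
  Substitution in \eqref{eq:resnext} yields
  \begin{equation}\label{eq:geometric}
    \|r_{t+1}\|_\infty\le14(6t+5)\nu_t\le\varrho\|r_t\|_\infty.
  \end{equation}

  \emph{Each row dominates only briefly.} Suppose that row $i$ attains the
  maximum in $\|r_t\|_\infty>0$. Then
  $\|r_t\|_\infty=|\widehat r_{t,i}|\le3w_{t,i}$. If $r_{t',i}\ne0$ for some
  $t<t'\le L$, then \eqref{eq:active} and \eqref{eq:geometric} give
  \[
    \|r_t\|_\infty\le3w_{t',i}<42\Lambda^2\varrho^{\,t'-1-t}\|r_t\|_\infty.
  \]
  By \eqref{eq:contract}, this forces $t'\le t+J$. Each row thus attains a
  nonzero maximum in at most $J+1$ rounds, and $r_t=0$ for some $t\le L$. In
  that round $z_t=x_t$, and \eqref{eq:xt} is the claimed bound. The
  factorization costs $O(N^3)$ operations and each round costs $O(N^2)$.
\end{proof}

Now let $M$ satisfy \eqref{eq:idem}. Call a positive vector $\omega$ a
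\emph{$K'$-scaling} of $M$ if
\[
  |M^{-1}|\,|M|\,\omega\le K'\omega.
\]
As observed by Bauer \cite{Bauer63}, the matrix
$\diag(|M|\omega)^{-1}M\diag(\omega)$ then has $\infty$-norm one, and its
inverse has $\infty$-norm at most $K'$. If $|M|\omega$ is computed in
floating-point arithmetic, these bounds increase by less than a factor of two.
The last condition in \eqref{eq:scaled} is invariant under diagonal scaling,
and by \eqref{eq:idem} it holds with the constant $K$ for each column of
$M^{-1}$. Given an $8K$-scaling, we can therefore compute any column of
$M^{-1}$ by Lemma~\ref{lem:refine} with $\Lambda=16K$.

The next lemma shows that one such column is enough to scale a neighboring
matrix. The update resembles that of the dual variables in the Hungarian
method, which Olschowka and Neumaier \cite{ON96} use for scaling. Here it is
driven by the solution of a linear system instead of by shortest paths.

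\begin{lemma}\label{lem:update}
  Let $M'$ arise from $M$ by replacing row $l$ with $a^T$. Suppose that both
  are nonsingular, that $M'$ satisfies \eqref{eq:idem} with $K\ge1$, and that
  $\omega$ is a $K'$-scaling of $M$ with $K'\ge4K$. Put $x=M^{-1}e_l$ and
  $s=a^Tx$. Then $s\ne0$ and $|a|^T|x|\le K|s|$. Furthermore, if
  $|\widehat x-x|\le|x|/8$ and $\mu\ge8|a|^T\omega/|s|$, then
  \[
    \omega'=\omega+\mu|\widehat x|
  \]
  is a $K'$-scaling of $M'$, with the same constant $K'$.
\end{lemma}
\begin{proof}
  We have $M'x=se_l$, so that $s\ne0$, and
  \[
    M'^{-1}e_l=x/s,\qquad
    M'^{-1}e_j=M^{-1}e_j-x\,(a^TM^{-1}e_j)/s\quad(j\ne l).
  \]
  Column $l$ of \eqref{eq:idem} for $M'$ says that
  $|M'^{-1}|\,|M'|\,|x|\le K|x|$. The left-hand side is at least
  $|x|\,(|a|^T|x|)/|s|$, which proves the first claim. The formulas for the
  columns also give
  \begin{align*}
    |M'^{-1}|\,|M'|\,\omega
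    &\le|M^{-1}|\,|M|\,\omega
      +\frac{|a|^T|M^{-1}|\,|M|\,\omega+|a|^T\omega}{|s|}\,|x|\\
    &\le K'\omega+\tfrac18(K'+1)\mu|x|.
  \end{align*}
  Adding $\mu|M'^{-1}|\,|M'|\,|\widehat x|\le\frac98K\mu|x|$, we obtain
  \[
    |M'^{-1}|\,|M'|\,\omega'
    \le K'\omega+\bigl(\tfrac14+\tfrac9{32}\bigr)K'\mu|x|
    \le K'\omega',
  \]
  because $|\widehat x|\ge\frac78|x|$.
\end{proof}

Alternating the two lemmas leads to the main result of this section.

\begin{proposition}\label{prop:path}
  Let $M_0,\dots,M_\ell$, with $\ell\le2N$, be nonsingular matrices of the same
  order, at most $N$, that satisfy \eqref{eq:idem} with $K\ge1$. Suppose that
  $M_0$ is a permutation matrix, that consecutive matrices differ in at most
  one row, and that \eqref{eq:contract} holds with $\Lambda=16K$. Then any $N$
  prescribed columns of their inverses can be computed with the accuracy
  \eqref{eq:delta} in $O(JN^4)$ operations.
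\end{proposition}
\begin{proof}
  The vector of ones is a $4K$-scaling of $M_0$. Suppose that we have a
  $K'$-scaling $\omega$ of $M=M_j$ with $4K\le K'\le8K$, and let $M'=M_{j+1}$.
  Use Lemma~\ref{lem:refine} to compute the prescribed columns of $M^{-1}$, and
  also the column $x$ of Lemma~\ref{lem:update}. We may take the diagonal
  scaling factors to be stored numbers. Undoing the scaling then adds one
  rounding per entry, for which \eqref{eq:xt} leaves room, since
  $\theta_t+2\gamma\le7L\gamma$.

  We have $\delta K=3\varrho/160<1/50$. The computed inner product
  $\widehat s=a^T\widehat x$ thus satisfies
  $|\widehat s-s|\le2\delta|a|^T|x|\le|s|/25$. The computed value $\mu$ of
  $16|a|^T\omega/|\widehat s|$ meets the condition in Lemma~\ref{lem:update},
  so $\omega+\mu|\widehat x|$ is a $K'$-scaling of $M'$. Rounding this sum of
  nonnegative vectors multiplies $K'$ by $1+O(\ew)$. As $N\ew$ is small, $K'$
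  remains below $8K$ for all $2N$ steps. There are at most $3N$ calls of
  Algorithm~\ref{alg:refine} in total.
\end{proof}

Every column is computed from the original entries. Earlier results enter only
through the scaling, and this is why a fixed precision is enough.


\section{The rank-revealing decomposition}\label{sec:rrd}

In this section $W$ denotes the perturbed system, and $T=T(W)$. We begin with
two reductions that use only the zero pattern and cost $O(N^3)$ operations.
First delete the columns of $W_0$ outside a maximum matching of $W_0$. Then
delete the rows outside a maximum matching of the remaining system. By
Lemma~\ref{lem:rank}, the first step almost surely leaves a basis of the range
of $W_0$, and the second leaves a basis of the row space. The relation is
unchanged, $W$ has full row rank, and $(y,u,v)\mapsto(u,v)$ is a bijection from
$\Null(W)$ to $\mathcal R$.

Define the integers $\rho$, $k$, and $r$ by
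\[
  \rho=\dim\Null(W),\qquad
  k=\dim\Null([W_0\;\,W_2]),\qquad
  \rho-k-r=\dim\Null([W_0\;\,W_1]).
\]
They too are almost surely given by maximum matchings. We have
$\dim\mathcal M=k$ and $\dim\mathcal U=\rho-k$. A vector $u\in\mathcal U$
satisfies $Tu=0$ exactly when $(u,0)\in\mathcal R$, so $r=\rank T$. We may
assume that $r\ge1$.

Pivoting would select matrices that depend on the perturbation, and
Lemma~\ref{lem:smooth} would no longer apply. Instead, draw vectors
$g_1,\dots,g_{k+r}\in\mathbb R^n$ and $h_{k+1},\dots,h_\rho\in\mathbb R^m$ with
independent entries uniform on $[-1,1]$. For $k\le j\le k+r$, define the square
admissible matrix $M^{(j)}$ by its action on $z=(y,u,v)$:
\[
  M^{(j)}z=\bigl(Wz,\;\;g_1^Tv,\dots,g_j^Tv,\;\;h_{j+1}^Tu,\dots,h_\rho^Tu\bigr).
\]
Consecutive matrices differ in one row.

\begin{lemma}\label{lem:nonsingular}
  The matrices $M^{(k)},\dots,M^{(k+r)}$ are almost surely nonsingular.
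\end{lemma}
\begin{proof}
  For given $W$, the determinant is a polynomial in the entries of the $g_i$
  and $h_i$, so it suffices to find one complex choice for which it is nonzero.
  As $j-k\le r$, there is a subspace $\mathcal U'\subseteq\mathcal U$ of
  dimension $j-k$ on which $T$ is injective. Choose the $\rho-j$ vectors $h_i$
  so that the equations $h_i^Tu=0$ define $\mathcal U'$ within $\mathcal U$.
  The pairs in $\mathcal R$ with $u\in\mathcal U'$ form a space of dimension
  $j$, on which $(u,v)\mapsto v$ is injective. Choose $g_1^T,\dots,g_j^T$ to be
  independent on its image.
\end{proof}

Let $x_i^{(j)}$ be the column of $(M^{(j)})^{-1}$ that corresponds to the $i$th
of the $\rho$ appended rows. The vectors that we compute are
\begin{equation}\label{eq:vectors}
  x_i=(y_i,u_i,v_i)=
  \begin{cases}
    x_i^{(k)}, & 1\le i\le k,\\
    x_i^{(i-1)}, & k<i\le k+r,\\
    x_i^{(k+r)}, & k+r<i\le\rho.
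  \end{cases}
\end{equation}
They lie in $\Null(W)$. We have $v_i\ne0$ for $i\le k+r$, because
$g_i^Tv_i=1$ for $i\le k$, while $v_i=0$ would give $M^{(i)}x_i=0$ for
$k<i\le k+r$. Let $d_i$ be any number within a factor of two of $\|v_i\|$, and
put
\[
  U=[u_{k+1}\;\cdots\;u_\rho],\qquad
  V=[V_1\;\,V_2]=[v_1/d_1\;\cdots\;v_{k+r}/d_{k+r}],
\]
where $V_1$ has $k$ columns.

\begin{lemma}\label{lem:rrd}
  Suppose that all $M^{(j)}$ satisfy \eqref{eq:sketch}. Then $U$ and $V$ have
  full column rank, and $T=XDY$, where
  \begin{equation}\label{eq:XDY}
    X=(I-V_1V_1^\dagger)V_2,\qquad
    D=\diag(d_{k+1},\dots,d_{k+r}),\qquad
    Y=[I_r\;\,0]\,U^\dagger.
  \end{equation}
  The matrices $X$ and $Y$ have rank $r$, and the norms of $U$, $V$, $X$, $Y$
  and of their pseudoinverses are modest.
\end{lemma}
\begin{proof}
  The vectors in $\Null(W)$ with $u=0$ form a space of dimension $k$. The
  functionals $g_1^Tv,\dots,g_k^Tv$ are independent on it, since $M^{(k)}$ is
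  nonsingular. By uniqueness, this space contains $x_1,\dots,x_k$. Hence,
  $u_i=0$ for $i\le k$, and $V_1$ spans $\mathcal M$. The same argument with
  $M^{(k+r)}$ shows that $v_i=0$ for $i>k+r$.

  We have $\|g_i\|,\|h_i\|\le\sqrt N$. By \eqref{eq:sketch}, the $v$-part of
  $x_i^{(j)}$ for $i\le j$, and its $u$-part for $i>j$, have norm at most
  $\sqrt N\tau$. Since $h_i^Tu_i=1$ for $i>k$, we get
  \begin{equation}\label{eq:unorm}
    N^{-1/2}\le\|u_i\|\le\sqrt N\tau\qquad(i>k).
  \end{equation}

  Take any coefficients $\alpha_l$, let $(y,u,v)=\sum_l\alpha_lx_l$, and fix
  $k\le j\le k+r$. By \eqref{eq:vectors}, we have $h_i^Tu_l=0$ for $l\le j<i$
  and $g_i^Tv_l=0$ for $i\le j<l$. Applying $M^{(j)}$ to both sides now
  verifies the identities
  \[
    \sum_{l\le j}\alpha_lx_l=\sum_{i\le j}(g_i^Tv)\,x_i^{(j)}
    \quad\text{and}\quad
    \sum_{l>j}\alpha_lx_l=\sum_{i>j}(h_i^Tu)\,x_i^{(j)}.
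  \]
  It follows that $\|\sum_{l\le j}\alpha_lv_l\|\le N^2\tau\|v\|$ and
  $\|\sum_{l>j}\alpha_lu_l\|\le N^2\tau\|u\|$. Differences of consecutive sums
  give
  \begin{equation}\label{eq:coefficients}
    \|\alpha_lv_l\|\le2N^2\tau\|v\|
    \quad\text{and}\quad
    \|\alpha_lu_l\|\le2N^2\tau\|u\|
  \end{equation}
  for $k<l\le k+r$. These bounds hold for the other $l$ as well, because
  $\alpha_l=g_l^Tv$ for $l\le k$ and $\alpha_l=h_l^Tu$ for $l>k+r$. The claims
  about $U$ and $V$ follow from \eqref{eq:unorm} and \eqref{eq:coefficients}.

  The $\rho-k$ columns of $U$ are thus a basis of $\mathcal U$. By
  Definition~\ref{def:relation}, $Tu_i=(I-V_1V_1^\dagger)v_i$ and
  $T=TUU^\dagger$, which gives $T=XDY$. Finally, the $r$ singular values of $X$
  lie between the extreme singular values of $V$, and those of $Y$ lie between
  $1/\|U\|$ and $\|U^\dagger\|$.
\end{proof}

We now have all the parts of the algorithm.

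\begin{proof}[Proof of Theorem~\ref{thm:main}]
  \emph{The sequence of matrices.} By Lemmas~\ref{lem:rank}
  and~\ref{lem:nonsingular}, each $M^{(j)}$ has a perfect matching. Let $M_0$
  be the permutation matrix of a perfect matching of $M^{(k)}$. Replace its
  rows one at a time by those of $M^{(k)}$, and then continue with
  $M^{(k+1)},\dots,M^{(k+r)}$. This takes at most $2N$ steps. The matrices
  before $M^{(k)}$ are admissible and share its matching, and all choices
  depend only on the zero pattern of the input. By Lemma~\ref{lem:smooth}, with
  probability at least $1-\varphi$ the whole sequence satisfies
  \eqref{eq:idem} and \eqref{eq:sketch}. We assume this event from here on. To
  bound the cost outside the event, we stop any call of
  Algorithm~\ref{alg:refine} after $L$ rounds.

  \emph{The precision.} Take $J=\lceil2/\eta\rceil$ and
  $\Lambda=16K=640N^7/(\varphi\eps)$. By \eqref{eq:precision}, there is a
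  constant $c_1$ depending only on $\eta$ such that
  \[
    \varrho\le\eps^\eta(\varphi/N)^{c-c_1}
    \quad\text{and}\quad
    \delta\le\eps(\varphi/N)^{c-c_1}.
  \]
  Since $\eta J\ge2$, condition \eqref{eq:contract} holds if $c$ is large
  enough. Proposition~\ref{prop:path} then gives the vectors
  \eqref{eq:vectors}, with relative error at most $\delta$ in each entry, in
  $O(N^4)$ operations.

  \emph{The decomposition.} Let $d_i$ be the computed norm of the computed
  $v_i$, so that $D$ is exact by definition. We know $U$ and $V$ with entrywise
  relative errors $O(\delta)$. Evaluate \eqref{eq:XDY} with Householder QR
  factorizations of these two matrices. By Lemma~\ref{lem:rrd} and the standard
  error bounds for least squares problems of full rank
  \cite[Ch.~20]{Higham02}, the errors $\|\widehat X-X\|$ and
  $\|\widehat Y-Y\|$ are modest multiples of $\delta$. With
  \[
    E=(\widehat X-X)X^\dagger
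    \quad\text{and}\quad
    F=Y^\dagger(\widehat Y-Y)
  \]
  we have $\widehat XD\widehat Y=(I+E)T(I+F)$. If $c$ is large enough, then
  $\|E\|,\|F\|\le\eps/8$, and the $r$ singular values of $\widehat X$ and of
  $\widehat Y$ lie in $[1/\kappa,\kappa]$ for a modest $\kappa$ that is known
  in advance. This proves the first item.

  \emph{The singular values.} Let $\sigma_j$ be the $j$th singular value of
  $\widehat XD\widehat Y$. The ratio $\sigma_j/\widetilde\sigma_j$ lies between
  $(1-\eps/8)^2$ and $(1+\eps/8)^2$. Let $d$ be the $j$th largest diagonal
  entry of $D$, and obtain $D'$ from $D/d$ by lowering all entries above
  $\Theta=8\kappa^4/\eps$ to $\Theta$. The $j$th singular value $\sigma_j'$ of
  $\widehat XD'\widehat Y$ lies in $[\kappa^{-2},\kappa^2]$. The pseudoinverses
  $\widehat Y^\dagger(D/d)^{-1}\widehat X^\dagger$ and
  $\widehat Y^\dagger D'^{-1}\widehat X^\dagger$ differ by at most
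  $\kappa^2/\Theta$ in norm. Weyl's inequality gives
  \[
    \Bigl|\frac{d\,\sigma_j'}{\sigma_j}-1\Bigr|
    =\sigma_j'\Bigl|\frac d{\sigma_j}-\frac1{\sigma_j'}\Bigr|
    \le\frac{\kappa^4}\Theta=\frac\eps8.
  \]
  Form $\widehat XD'\widehat Y$, reduce it to bidiagonal form with Householder
  reflections, and find $\sigma_j'$ to relative accuracy $\eps/8$ by bisection
  on $[\kappa^{-2}/2,2\kappa^2]$. These steps have small normwise backward
  errors \cite{DK90,Higham02}, so rounding changes $\sigma_j'$ by at most
  $N^{O(1)}\ew\kappa^2\Theta$. Relative to $\sigma_j'$ this is a modest
  multiple of $\ew/\eps$, and so at most $\eps/8$ for large $c$. Multiplication
  by $d$ gives $\widehat\sigma_j$, with a total relative error of at most
  $(1+\eps/8)^5(1+\ew)-1\le\eps$. The cost is
  $O(N^3+N\log(N/(\eps\varphi)))$ for each $j$.
\end{proof}


\section{The restricted singular value decomposition}\label{sec:rsvd}

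For a triplet $(A,B,C)$ we take the system
\begin{equation}\label{eq:rsvdsystem}
  W=\begin{bmatrix}A&-B&0\\C&0&-I\end{bmatrix},
\end{equation}
in which the entries of the identity block are fixed. Its $\eps$-perturbations
are exactly those in \eqref{eq:entrywise}.

We use the restricted singular value decomposition \cite{Zha91,MG91} in the
form given in \cite[Sec.~5]{Zwaan19}. It provides nonsingular $P$ and $Q$, and
unitary $G$ and $H$, for which the triplet $(P^*AQ,\,P^*BG,\,H^*CQ)$ is a
direct sum of two parts. The first consists of scalar triplets
$(\alpha_j,\beta_j,\gamma_j)$ with positive entries, and the ratios
$\alpha_j/(\beta_j\gamma_j)$ are the finite nonzero restricted singular values.
In the second part, the equations $Ay=Bu$ and $v=Cy$ split into independent
scalar systems of the types
\begin{equation}\label{eq:types}
  y=u;\qquad y=0,\ v=y;\qquad y=0;\qquad u=0;\qquad v=y;\qquad v=0;
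\end{equation}
together with zero equations and free coordinates of $y$ and $u$. The numbers
of summands of each type are the block sizes of the decomposition. They are
explicit integer combinations of the dimensions and of the ranks of
\begin{equation}\label{eq:ranks}
  A,\qquad B,\qquad C,\qquad[A\;\,B],\qquad
  \begin{bmatrix}A\\C\end{bmatrix},\qquad
  \begin{bmatrix}A&B\\C&0\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:rsvd}
  For the system \eqref{eq:rsvdsystem}, the nonzero singular values of $T(W)$
  are the reciprocals of the finite nonzero restricted singular values of
  $(A,B,C)$.
\end{lemma}
\begin{proof}
  The matrices $P$ and $Q$ do not change the relation, and $G$ and $H$ only
  change the orthonormal coordinates of $u$ and $v$. A positive scalar triplet
  gives $v=(\beta_j\gamma_j/\alpha_j)u$. None of the systems in
  \eqref{eq:types} links a coordinate of $u$ to a coordinate of $v$, so they
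  contribute only zero rows and columns to the operator part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
  Apply Theorem~\ref{thm:main} to \eqref{eq:rsvdsystem} with $\eps/3$ in place
  of $\eps$, increase $c$ accordingly, and return the reciprocals of the
  computed values. Lemma~\ref{lem:rsvd} gives the claim about the singular
  values. By Lemma~\ref{lem:rank}, the ranks \eqref{eq:ranks} of the perturbed
  triplet are almost surely the sizes of maximum matchings, which gives the
  block sizes.
\end{proof}

When $B=I$, we can mark its entries as fixed too, since they lie in different
rows than the other identity block. For a single matrix we use $Au-v=0$. This
gives the two best-known special cases.

\begin{corollary}\label{cor:svd}
  The statement of Theorem~\ref{thm:intro} also holds for the quotient singular
  values of any pair $(A,C)$, with perturbations of $A$ and $C$ only, and for
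  the ordinary singular values of any matrix $A$, with a perturbation of $A$
  only.
\end{corollary}

By \cite[Sec.~5]{Zwaan19}, the block sizes and the restricted singular values
determine the Kronecker canonical form of \eqref{eq:pencil}. We therefore also
obtain that form for the perturbed triplet, with accurate eigenvalues and
without any numerical rank decision. The block sizes are the generic ones for
the given zero pattern. A singular value that is zero only through cancellation
between nonzero entries will thus be returned as a nonzero value of the
perturbed data.


\section{Products and quotients of any length}\label{sec:tree}

De~Moor and Zha \cite{MZ91} arrange the generalizations of the singular value
decomposition in a tree, with one member for each pattern of products and
quotients. The extension of \eqref{eq:pencil} to five matrices in
\cite[Sec.~6]{Zwaan19} contains cross products again. Systems avoid them for
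every length.

Let $A_1,\dots,A_\ell$ be matrices of compatible sizes, and let
$s_1,\dots,s_\ell\in\{+1,-1\}$. For vectors $z_0,\dots,z_\ell$, consider the
equations
\begin{equation}\label{eq:chain}
  A_iz_i-z_{i-1}=0\quad\text{if }s_i=+1,\qquad
  A_iz_{i-1}-z_i=0\quad\text{if }s_i=-1.
\end{equation}
Take $u=z_\ell$, $v=z_0$, and $y=(z_1,\dots,z_{\ell-1})$, and fix the entries
of the identity blocks. Each row has one fixed entry, so \eqref{eq:chain} is a
system. The singular values of its operator part are invariant under unitary
changes of $z_0$ and $z_\ell$ and nonsingular changes of the other vectors,
which are the transformations used in \cite{MZ91}. We call them the singular
values of the chain.

\begin{corollary}\label{cor:tree}
  Let $N$ be the sum of the dimensions of $z_0,\dots,z_\ell$. With the
  precision, cost, and probability of Theorem~\ref{thm:main}, we can compute,
  to relative accuracy $\eps$, all singular values of a single chain
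  $\widetilde A_1,\dots,\widetilde A_\ell$ with
  $|\widetilde A_i-A_i|\le\eps|A_i|$. If the factors with $s_i=-1$ are square
  and nonsingular, then these are the singular values of
  $\widetilde A_1^{\,s_1}\cdots\widetilde A_\ell^{\,s_\ell}$.
\end{corollary}
\begin{proof}
  Apply Theorem~\ref{thm:main} to \eqref{eq:chain}. A nonsingular factor has a
  perfect matching, and so almost surely remains nonsingular. In that case the
  relation is the graph of the stated product.
\end{proof}


\section{An example}\label{sec:ex}

The following example shows that extra precision and a random perturbation do
not give Theorem~\ref{thm:intro} by themselves. Consider binary arithmetic with
rounding to nearest and any unit roundoff $\ew$. Let
$0<\zeta\ll\vartheta\le\ew/16$ be powers of two, and let
\[
  A=\begin{bmatrix}
    \vartheta&\zeta&\zeta^2\\
    \zeta&\zeta^2&0\\
    \zeta^2&0&\zeta^4
  \end{bmatrix}.
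\]
The leading principal minors are $\vartheta$, $(\vartheta-1)\zeta^2$, and
$(\vartheta-2)\zeta^6$, and none of them involves significant cancellation. As
$\zeta\to0$, each dominates the other minors of its order. The singular values
are therefore asymptotic to
\[
  \vartheta,\qquad
  \frac{1-\vartheta}{\vartheta}\,\zeta^2,\qquad
  \frac{2-\vartheta}{1-\vartheta}\,\zeta^4,
\]
and relative changes of size $\eps$ in the entries change them by relative
amounts $O(\eps)+o(1)$. Corollary~\ref{cor:forward} gives all three to that
accuracy, in a precision that depends on neither $\vartheta$ nor $\zeta$.

The standard way to obtain a rank-revealing decomposition is Gaussian
elimination with complete pivoting. It selects $\vartheta$ as the first pivot.
The entries $a_{22}$ and $a_{33}$ are then lost in the update, and the computed
Schur complement is exactly
\[
  -\frac1\vartheta\begin{bmatrix}\zeta^2&\zeta^3\\\zeta^3&\zeta^4\end{bmatrix}.
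\]
This matrix has rank one, so the smallest singular value is returned as zero.
The same two entries are lost after a small relative perturbation of $A$,
although they are the ones that determine the determinant.


\section{Conclusion}\label{sec:con}

We have shown that the ordinary, quotient, and restricted singular values, and
those of products and quotients of any length, can be computed as accurately as
the entries of the data determine them. The algorithm succeeds with high
probability, and neither its precision nor its cost depends on the conditioning
or the scaling of the data. The cross product--free form is essential for this.
Because each entry occurs once, a random perturbation makes the entries of
certain inverses well conditioned, and these entries contain a rank-revealing
decomposition.

The result has several limitations. The algorithm is randomized, and we have
not given a way to certify its output. It needs slightly more than twice the
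target precision, plus $O(\log(N/\varphi))$ bits with a constant that we have
not tried to reduce. It needs an exponent range wide enough for the scalings.
It does not compute the nonsingular inner factors of the generalized
decompositions. We also report no numerical experiments, and for the classes
that have a specialized algorithm of cubic cost, that algorithm remains the
better choice.

Two questions seem natural. Can the factorization be updated when the scaling
changes, so that the total cost becomes nearly cubic? And is an entrywise
backward error proportional to the unit roundoff attainable without simulating
a higher precision?


\end{document}
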